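# Gaussian Evolving Mean Shift with Small Perturbations: A Linear Number of Moves up to Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether evolving mean shift (EMS), which moves one data point at a time, can form clusters in a bounded number of moves per point. The kernel is Gaussian and the bandwidth is fixed. We prove that in dimension at most six the EMS energy has no traps, uniformly over all datasets. Either one point can make a substantial move, or a tight and isolated cluster has formed, or a small sinusoidal displacement of one neighborhood lowers the energy. Consequently EMS, supplemented with these displacements and with the removal of formed clusters, partitions any $N$ points in $O(N)$ moves. The constant depends only on the tolerance and the size of the displacements. The main tool is a dimension-free inequality between the second and fourth moments of neighbor distances. Some restriction on the dimension is necessary. In sufficiently high dimension we construct datasets on which small displacements do not help, and on which every order of EMS moves must move some point at least $cN^{c}$ times, with $c>0$, before the first cluster forms.

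## 1 Introduction

Blurring mean shift clusters a dataset by repeatedly replacing all points with local averages [2, 3]. Zhao et al. [1] proposed evolving mean shift (EMS), which moves only the point promising the largest reduction of a pairwise energy. Their aim was to avoid plateaus, where mean shift vectors are small although no cluster has formed. In dimensions two to five they observed a few moves per point. Their rate analysis, however, concerns collapse to a single cluster under a broad kernel. For the Gaussian kernel its constant is exponential in the squared ratio of data diameter to bandwidth.

Later work does not explain the observed speed. The rates in [4] describe the asymptotic phase of blurring mean shift. Randomly ordered single-point moves form clusters almost surely for compactly supported kernels, but [5] gives no bound on their number. For the flat kernel, polynomial bounds are known for simultaneous and asynchronous updates [6, 7], and simultaneous updates can need $\Omega(N^3)$ rounds [8].

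The obstacle is the shape of the energy. On a large regular polygon, or inside a large lattice, all mean shift vectors are nearly zero. The question is whether such plateaus can be stable. For attention kernels on the circle and on spheres, all nontrivial equilibria are unstable [9, 10]. We need a quantitative statement in flat space, with constants independent of the number of points, their diameter and their density. We show that the answer depends on the dimension. The contributions are the following.

First, in every dimension, vanishing mean shift vectors force the fourth moment of neighbor distances to be at least $2.67$ times the second, with a controlled error when the vectors do not vanish (Theorem 1).

Second, for $d\le6$ this makes every plateau unstable under a long compression wave (Theorem 2). In particular, no infinite configuration of bounded density is a local minimum of Gaussian attraction in these dimensions.

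Third, for $d\le 6$, EMS with such waves and with removal of formed clusters finishes in $O(N)$ moves on every dataset (Theorem 3).

Lastly, in sufficiently high dimension there are stable plateaus (Theorem 4).

Perturbing a descent method at saddles is a standard idea [11], and testing stability with long waves goes back to Born [12]. The closest precedent for Theorem 4 is [13], which finds local maxima of the Gaussian sum among lattices of fixed density. Here the points move independently, and compressions are allowed.

## 2 Energy Function

Take the bandwidth as the unit of length and let $K(z)=e^{-|z|^2/2}$. A dataset $X=(x_1,\dots,x_N)$ in $\mathbb R^d$ may contain repeated points. Write $K_{ij}=K(x_i-x_j)$. Up to a constant factor, the energy of [1] is
$$E(X)=N^2-Z(X),\qquad Z(X)=\sum_{i,j}K_{ij}.$$
Put $\rho_i=\sum_jK_{ij}$ and $F_i=\sum_jK_{ij}(x_j-x_i)$. The *EMS vector* and the *gain* of point $i$ are
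$$s_i=\frac{F_i}{\rho_i-1},\qquad g_i=(\rho_i-1)|s_i|^2,$$
both taken as zero if $N=1$. Jensen's inequality gives
$$\sum_{j\ne i}K(x_i+s_i-x_j)\ge(\rho_i-1)e^{|s_i|^2/2}.\tag{1}$$
Hence the *EMS move* $x_i\leftarrow x_i+s_i$ lowers $E$ by at least $g_i$. We select points by this guaranteed reduction.

Point $i$ is *$\varepsilon$-settled* if
$$\sum_jK_{ij}|x_j-x_i|^2\le\varepsilon\rho_i .$$
Its *cluster* $\mathcal C$ consists of the points within distance $1$ of $x_i$. For $\varepsilon\le1/2$ we have $\rho_i\le|\mathcal C|+\varepsilon\rho_i$, so $\rho_i\le2|\mathcal C|$. Two properties follow.

- The cluster is tight: the mean squared distance of its members to $x_i$ is at most $4\varepsilon$.
- The cluster is isolated: for every $r$, at most $2\varepsilon e^{r^2/2}|\mathcal C|$ other points lie within distance $r$ of $x_i$.

Let $n_Q$ be the number of points in a cube $Q$ of the unit grid, and let $M=M(X)=\max_Qn_Q$. Below, $c$ and $C$ are positive constants depending only on $d$. Summing over cubes, and using $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$, gives for every $x\in\mathbb R^d$
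$$\sum_je^{-|x-x_j|^2/4}\le CM,\qquad c\sum_Qn_Q^2\le Z\le\sum_{i,j}e^{-|x_i-x_j|^2/4}\le C\sum_Qn_Q^2.\tag{2}$$

## 3 The EMS Algorithm with Ripples

A *ripple* of size $\sigma$ on a box $B$ displaces every data point in $B$ by the rule
$$x\leftarrow x+\sigma u\sin(\sigma\,u\cdot x+\varphi).$$
Here $\varphi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, and $u$ is a coordinate vector or has the form $(\pm1,\dots,\pm1)/\sqrt d$. A *window* is a box of $(2k+1)^d$ grid cubes centered on a chosen cube with $n_Q=M$. A ripple counts as one move for each point in its box.

---

**Algorithm 1** EMS with ripples

Input: A dataset $X$, a tolerance $\varepsilon$, a size $\sigma$, and $\delta,R$ from Theorem 2

Output: A partition of the data into clusters

While points remain, compute $M$ for the remaining points and perform the first applicable action.

- **(a)** If some $g_i\ge\delta M$, make the EMS move with the largest gain.
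- **(b)** If some $\varepsilon$-settled point has $\rho_i\ge\delta M$, output its cluster and remove it.
- **(c)** If a ripple on a window of side at most $R$, containing $n$ points, lowers $E$ by at least $\delta nM$, apply it.

---

Removal plays the role of the shrinking bandwidth in [1], which stops formed clusters from attracting other points. Action (c) tests a number of candidates that is independent of $X$. It cannot be omitted, since neither (a) nor (b) applies to a large regular polygon with unit sides when $\varepsilon\le 1/2$.

Section 3.1 proves the moment inequality. Section 3.2 shows that some action always applies when $d\le6$, and section 3.3 counts the moves.

### 3.1 A Moment Inequality

We begin with an inequality for estimation in Gaussian noise. For a matrix, $|\cdot|$ denotes the Frobenius norm. Define the nonnegative quadratic form
$$\Psi(a,t,q)=(3a+t+q)^2+\tfrac98(t+q)^2 .$$

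**Lemma 1** *Let $U$ be a finitely supported random vector with mean zero, and let $Y=U+G$ with $G$ an independent standard Gaussian. Put $v=\mathbb E[U\mid Y]$, $\Sigma=\operatorname{Cov}(U\mid Y)$ and $q=v\cdot(2v-Y)$. Then*
$$8\,\mathbb E|v|^2\le\mathbb E\,\Psi(|\Sigma|,\operatorname{tr}\Sigma,q).$$

*Proof.* We use standard facts about the Ornstein–Uhlenbeck operator $\mathcal L=y\cdot\nabla-\Delta$ [14]. Norms and inner products of functions refer to the standard Gaussian measure.

The density of $Y$ relative to this measure is $f(y)^2=\mathbb E\,e^{U\cdot y-|U|^2/2}$. Thus $\|f\|=1$ and
$$\nabla f=\tfrac12vf,\qquad\nabla^2f=(\tfrac12\Sigma+\tfrac14vv^T)f .$$
Since $v$ and $\Sigma$ are bounded, all functions below are square integrable. Write $f=\sum_{n\ge0} f_n$ with $\mathcal Lf_n=nf_n$, and set
$$P=\|\nabla f\|^2=\sum_nn\|f_n\|^2=\tfrac14\mathbb E|v|^2,\qquad\phi=(\tfrac12|\Sigma|+\tfrac14|v|^2)f\ge|\nabla^2f|.$$

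The operator $(1+\mathcal L)^{-1}$ has a nonnegative kernel. Also $\nabla^2f_n$ belongs to the eigenvalue $n-2$ and has squared norm $n(n-1)\|f_n\|^2$. Therefore
$$P-\|f_1\|^2=\sum_{k,l}\langle\partial_{kl}f,(1+\mathcal L)^{-1}\partial_{kl}f\rangle\le\langle\phi,(1+\mathcal L)^{-1}\phi\rangle=\sum_n\frac{\|\phi_n\|^2}{n+1}.$$
For each $n$ we have the identity
$$\Big\|\phi_n-\frac n3f_n\Big\|^2=\frac{\|\phi_n\|^2}{n+1}-\frac n9\|f_n\|^2+\frac n{n+1}\Big\|\phi_n-\frac{n+1}3f_n\Big\|^2.$$
Summing gives $\|\phi-\frac13\mathcal Lf\|^2\ge\frac89P-\|f_1\|^2$. Direct substitution shows that $6\phi-2\mathcal Lf=(3|\Sigma|+\operatorname{tr}\Sigma+q)f$. Hence
$$\mathbb E(3|\Sigma|+\operatorname{tr}\Sigma+q)^2\ge8\,\mathbb E|v|^2-36\|f_1\|^2.\tag{3}$$

It remains to bound $f_1$. Write $f_1=\beta\,e\cdot y$ with $|e|=1$. Let $\partial$ be the derivative along $e$, with adjoint $\partial^*=e\cdot y-\partial$, and put $P_e=\|\partial f\|^2\le P$. Since $\mathbb Ev=0$, both $\partial f$ and $\partial^*f$ are orthogonal to $f$. Moreover,
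$$\|\partial^*f\|^2=1+P_e,\qquad\langle\partial f,\partial^*f\rangle=\langle\partial^2f,f\rangle\ge P_e .$$
So the function $h=\partial f-\frac{P_e}{1+P_e}\partial^*f$ satisfies
$$h\perp f,\qquad\langle h,1\rangle=\beta,\qquad\|h\|^2\le\frac{P_e}{1+P_e}\le\frac P{1+P}.$$
We also have $\|1-f_0f\|^2=\sum_{n\ge1}\|f_n\|^2\le(P+\beta^2)/2$. Consequently
$$\beta^2=\langle h,1-f_0f\rangle^2\le\frac{P(P+\beta^2)}{2(1+P)},$$
which gives $\beta^2\le P^2/2$.

Finally, $\mathbb E[v\cdot Y]=\mathbb E|U|^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\Sigma$, so $\mathbb E(\operatorname{tr}\Sigma+q)=4P$. Thus $36\beta^2\le18P^2\le\frac98\mathbb E(\operatorname{tr}\Sigma+q)^2$. Together with Eq. 3 this proves the lemma. ∎

Draw an ordered pair $(I,J)$ of indices with probabilities $K_{ij}/Z$. Put $z=x_J-x_I$ and $m=\mathbb E[z\mid I]=F_I/\rho_I$. Thus $m$ is the ordinary mean shift vector at $x_I$.

**Theorem 1** *There is an absolute constant $C_0$ such that every dataset, in every dimension, satisfies*
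$$\mathbb E|z|^4\ge2.67\,\mathbb E|z|^2-C_0\,\mathcal G,\qquad\mathcal G=\mathbb E\big[|m|^2(1+|z|^2)\big].$$

*Proof.* Let $G$ be an independent standard Gaussian and put $\xi=(x_I+x_J+G)/2$. The joint density of $(I,J,\xi)$ is proportional to
$$e^{-|\xi-x_I|^2}e^{-|\xi-x_J|^2}.$$
Given $\xi$, the points $x_I$ and $x_J$ are therefore independent and identically distributed. Let $b(\xi)$ be their mean and $\Sigma(\xi)$ their covariance, so that $\nabla b=2\Sigma$. Put
$$w=b-x_I,\qquad w'=b-x_J,\qquad\eta=2(b-\xi).$$
Then $z=w-w'$ and $G=w+w'-\eta$. Given $\xi$, the vectors $w,w'$ are independent and centered, while $\eta$ and $\Sigma$ are constant. Define
$$p=\mathbb E|w|^2,\quad A=\mathbb E|w|^4,\quad S=\mathbb E|\Sigma|^2,\quad T=\mathbb E(\operatorname{tr}\Sigma)^2,$$
$$H=\mathbb E(w\cdot\eta)^2,\qquad B=\mathbb E[|w|^2\,w\cdot\eta].$$

Conditioning on $\xi$ gives $\mathbb E|z|^2=2p$ and $\mathbb E|z|^4=2A+2T+4S$. Next use $z\cdot G=|w|^2-|w'|^2-z\cdot\eta$. Since $G$ is independent of $z$,
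$$2p=\mathbb E(z\cdot G)^2=2A-2T-4B+2H.$$
The Jacobian of $\eta$ with respect to $G$ is $2\Sigma-\mathrm{Id}$, so Gaussian integration by parts gives
$$2B-2H=\mathbb E[(z\cdot G)(z\cdot\eta)]=\mathbb E[z^T(2\Sigma-\mathrm{Id})z]=4S-2p.$$
Eliminating $A$ and $B$, we obtain
$$\mathbb E|z|^4+\mathbb E|z|^2=2(H+2T+6S).\tag{4}$$

Now condition on $I$ and apply Lemma 1 to $U=z-m$. We have $\xi=x_I+(Y+m)/2$. Hence $v=w-m$, the conditional covariance is $\Sigma(\xi)$, and $2v-Y=\eta-m$. Averaging over $I$ gives
$$8(p-\mathbb E|m|^2)\le\mathbb E\,\Psi(|\Sigma|,\operatorname{tr}\Sigma,\,w\cdot\eta-D),\tag{5}$$
where $D=m\cdot(w+\eta-m)=m\cdot(3w-z-G-m)$. Since $w=\mathbb E[z\mid I,\xi]$ and $m=\mathbb E[z\mid I]$, Jensen's inequality bounds $\mathbb ED^2$ by an absolute multiple of $\mathcal G$.

The variable $w\cdot\eta$ is orthogonal to every function of $\xi$. Also $(3a+t)^2+\frac98t^2\le2.175\,(6a^2+2t^2)$, because the difference $4.05a^2-6at+2.225t^2$ is positive definite. Thus
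$$\mathbb E\,\Psi(|\Sigma|,\operatorname{tr}\Sigma,w\cdot\eta)\le2.175\,(6S+2T)+\tfrac{17}8H\le2.175\,(H+2T+6S).$$
Apply $\Psi(x-y)\le1.001\,\Psi(x)+1001\,\Psi(y)$ in Eq. 5, and then use Eq. 4. The result is
$$4\,\mathbb E|z|^2\le1.089\,\big(\mathbb E|z|^4+\mathbb E|z|^2\big)+C_1\mathcal G$$
with $C_1$ absolute. Since $4/1.089>3.67$, the theorem follows. ∎

The constant cannot exceed $3$. On a long, finely and evenly spaced line of points, $z$ is nearly a one-dimensional standard Gaussian and $\mathcal G$ is nearly zero. What we need below is that $2.67>8/3$.

### 3.2 Absence of Stalls

We first find a window that interacts weakly with its surroundings, by a region-growing argument of the kind used in [15]. For the set $X'$ of points in a window, put
$$\kappa(X')=\sum_{i\in X',\,j\notin X'}e^{-|x_i-x_j|^2/4}.$$

**Lemma 2** *For every $0<\theta<1$, some window of side at most $C\theta^{-2}$ satisfies $\kappa(X')\le\theta Z(X')$.*

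*Proof.* Index the cubes by $\mathbb Z^d$ with the chosen densest cube at $0$, and use the maximum norm on indices. For the window $\{|Q|\le k\}$, let $\kappa_k$ be the value of $\kappa$ and let $W_k=\sum_{|Q|\le k}n_Q^2$. A pair of cubes $Q,Q'$ contributes to $\kappa_k$ for at most $|Q-Q'|$ values of $k$, all at least $\min(|Q|,|Q'|)$. For $0<b\le1$ this gives
$$\sum_ke^{-bk}\kappa_k\le C\sum_{Q,Q'}\big(e^{-b|Q|}n_Q^2+e^{-b|Q'|}n_{Q'}^2\big)e^{-|Q-Q'|^2/16}\le C\sum_Qe^{-b|Q|}n_Q^2\le Cb\sum_ke^{-bk}W_k .$$
We have $W_0=M^2$ and $W_k\le(2k+1)^dM^2$. So the terms with $k>Cb^{-2}$ contribute at most $W_0$ to the last sum. Hence some $k\le Cb^{-2}$ has $\kappa_k\le CbW_k$. Take $b=c\theta$ and apply Eq. 2 to $X'$. ∎

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $d\le6$, $0<\varepsilon\le1/2$ and $0<\sigma\le c_0\sqrt\varepsilon$. There are $\delta>0$ and $R$, with $1/\delta$ and $R$ bounded by a polynomial in $1/\sigma$, such that one of the actions (a), (b), (c) applies to every nonempty dataset in $\mathbb R^d$.*

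*Proof.* Put $\theta=\sigma^6$, let $R=C\theta^{-2}$ be the bound of Lemma 2, and put $\delta=\theta^2R^{-2d}$. Suppose that (a) and (b) do not apply. Let $X'$ be given by Lemma 2, with $n$ points and $Z'=Z(X')$. Then $n\le R^dM$ and $Z'\ge cM^2$. Let $z,m,\mathcal G$ refer to $X'$ as a dataset of its own. By Eq. 2, the moments of $|z|$ up to order eight are at most $C$.

Since (b) fails, every $i$ satisfies $\sum_jK_{ij}|x_j-x_i|^2\ge\varepsilon(\rho_i-\delta M)$. Sum over $i\in X'$ and discard the pairs with $j\notin X'$, which contribute at most $C\kappa(X')$. For small $c_0$ this yields
$$\mathbb E|z|^2\ge\varepsilon-C\theta\ge\varepsilon/2 .$$

Since (a) fails, $|F_i|^2=g_i(\rho_i-1)\le C\delta M^2$. Discarding the same pairs gives
$$\mathbb E|m|\le\frac{C\sqrt\delta\,nM+C\kappa(X')}{Z'}\le C\theta .$$
By Cauchy–Schwarz and the moment bounds, $\mathcal G\le C\sqrt\theta=C\sigma^3$. We now use $d\le6$. Theorem 1 gives
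$$\frac3{d+2}\mathbb E|z|^4-\mathbb E|z|^2\ge\Big(\frac38\cdot2.67-1\Big)\mathbb E|z|^2-C\sigma^3\ge\frac{\varepsilon}{1600}-C\sigma^3.\tag{6}$$

Consider a ripple on this window and a pair $i,j\in X'$. Put $t=u\cdot(x_j-x_i)$. The relative displacement of the pair is $\Delta u$, where $\Delta=2\sigma\sin(\sigma t/2)\cos(\varphi+\varphi_0)$ and $\varphi_0$ does not depend on $\varphi$. The ripple multiplies $K_{ij}$ by $e^{-t\Delta-\Delta^2/2}$. The average of this factor over the phases $\varphi$ and $\varphi+\pi$ is
$$e^{-\Delta^2/2}\cosh(t\Delta)\ge1+\frac{\Delta^2}2\big((1-2\sigma^2)t^2-1\big).$$
Over the four phases, $\Delta^2/2$ has mean $\sigma^2\sin^2(\sigma t/2)$. Since $y^2-y^4/3\le\sin^2y\le y^2$, the mean factor is at least
$$1+\frac{\sigma^4}4\big(t^4-t^2-2\sigma^2t^4-\sigma^2t^6/12\big).$$

Choose $u$ to be a uniform coordinate vector with probability $2/(d+2)$, and a uniform normalized sign vector otherwise. Then $(u\cdot z)^2$ has mean $|z|^2/d$, and $(u\cdot z)^4$ has mean $3|z|^4/(d(d+2))$. By Eq. 6, some ripple increases $Z(X')$ by at least
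$$\frac{\sigma^4}{4d}\Big(\frac\varepsilon{1600}-C\sigma^2\Big)Z'\ge c\,\varepsilon\sigma^4Z'.$$
The interaction between $X'$ and the other points is nonnegative, so it falls by at most $2\kappa(X')\le2\sigma^6Z'$. For small $c_0$, the energy therefore drops by at least $c\varepsilon\sigma^4Z'\ge\delta nM$. Thus (c) applies. ∎

The proof uses only that $M$ is finite. For an infinite configuration with $M<\infty$, displacing finitely many points changes the energy by an absolutely convergent sum. This gives the following consequence.

**Corollary 1** *Let $d\le6$ and let $X\subset\mathbb R^d$ be infinite with $M(X)<\infty$. For every $\sigma_0>0$, the energy can be strictly lowered by displacing finitely many points by at most $\sigma_0$ each.*

*Proof.* Suppose not. Then all $F_i$ vanish and no ripple of size at most $\sigma_0$ lowers the energy. By Theorem 2 there is an $\varepsilon$-settled point $x_i$ for every $\varepsilon>0$. Since $\rho_i\le CM$, for small $\varepsilon$ no point has distance between $1$ and $10$ from $x_i$. The Laplacian $(|z|^2-d)K(z)$ of $K$ is positive for $|z|>3$. So the interaction of the cluster of $x_i$ with the remaining points is strictly subharmonic as a function of a small translation of the cluster. It has no local maximum, which is a contradiction. ∎

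### 3.3 Number of Moves

The energy alone is not a suitable measure of progress, because it ranges over $N^2$ and weights dense regions more heavily than sparse ones. We use a potential that is linear in the number of points.

**Lemma 3** *Let $d\ge1$, $0<\delta\le1$ and $R\ge1$. Starting from $N$ points, perform any sequence of removals and steps. Suppose that each step moves some number $n$ of points, with old and new positions in one ball of radius $R$, and lowers $E$ by at least $\delta nM$, where $M$ is evaluated before the step. Then*
$$\sum n\le C\,(R^{d+1}/\delta)^{1+d/2}N .$$

*Proof.* Put $a=c\,\delta R^{-d-1}$ with $c$ small, and $\omega_\zeta(x)=e^{-a|x-\zeta|}$. Define
$$Z_\zeta=\sum_{i,j}\omega_\zeta(x_i)\omega_\zeta(x_j)K_{ij},\qquad\Phi=\int_{\mathbb R^d}\sqrt{Z_\zeta}\,d\zeta .$$
Since $K$ is positive definite, $\sqrt{Z_\zeta}$ is the norm of a sum of vectors of lengths $\omega_\zeta(x_i)$. By the triangle inequality, $0\le\Phi\le Ca^{-d}N$, and removing one point lowers $\Phi$ by at most $Ca^{-d}$.

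Consider a step in a ball with center $x_0$, and write $\omega_0=\omega_\zeta(x_0)$. Before and after the step, every cube contains at most $M'=M+n\le CR^dM$ points. If $i$ is moved, then at either time
$$\big|\omega_\zeta(x_i)\omega_\zeta(x_j)/\omega_0^2-1\big|\le CaR\,(1+|x_i-x_j|)\,e^{|x_i-x_j|}.$$
By Eq. 2, $Z_\zeta$ therefore increases by at least
$$\omega_0^2(\delta nM-CaR\,nM')\ge\tfrac12\omega_0^2\,\delta nM .$$
At both times $Z_\zeta\le\sum_i\omega_\zeta(x_i)\rho_i\le CM'^2a^{-d}$. So $\sqrt{Z_\zeta}$ increases by at least $c\,\omega_0^2\,\delta nR^{-d}a^{d/2}$. Integrating over $\zeta$, the step increases $\Phi$ by at least $c\,\delta nR^{-d}a^{-d/2}$. The total increase over all steps is at most $Ca^{-d}N$, which gives the bound. ∎

**Theorem 3** *(i) In every dimension and for every $\delta>0$, unmodified EMS makes at most $C(d,\delta)N$ moves before its largest gain first falls below $\delta M$.*

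*(ii) Let $d\le6$, $0<\varepsilon\le1/2$ and $0<\sigma\le c_0\sqrt\varepsilon$. On every dataset of $N$ points, Algorithm 1 terminates after at most $C\sigma^{-C}N$ moves. Every point is assigned to a cluster whose center is $\varepsilon$-settled among the points present when that cluster is removed.*

*Proof.* If $g_i\ge\delta M$, then Eqs. 1 and 2 give $e^{|s_i|^2/2}\le C|s_i|^2/\delta$, and hence $|s_i|\le C\delta^{-1/2}$. Such an EMS move is a step in the sense of Lemma 3, which proves (i).

Action (c) is also such a step, in a ball of radius $CR$. By Theorem 2, Algorithm 1 can continue as long as a point remains. Each action removes or moves at least one point, and Lemma 3 bounds the number of moves. This proves (ii). ∎

## 4 Stalling in High Dimension

The factor $3/(d+2)$ in Eq. 6 weakens the instability as $d$ grows. We now show that the instability eventually disappears.

### 4.1 A Stable Lattice

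We use two published facts. Among the sublattices $\Gamma'$ of a lattice that minimize $\det(\Gamma')^{1/\operatorname{rank}\Gamma'}$, there is a unique maximal one [16]. If every sublattice of a lattice $\Gamma\subset\mathbb R^n$ has determinant at least $1$, then
$$\sum_{y\in\Gamma}e^{-100\pi(\log n+2)^2|y|^2}\le3/2$$
by the reverse Minkowski theorem [17].

**Lemma 4** *There is a lattice $\Lambda\subset\mathbb R^n$, containing a full-rank sublattice with an orthogonal basis, with the following property. If $z\in\Lambda$ is drawn with probability proportional to $K(z)$, then $\mathbb E|z|^2\ge2$, and for all $\xi$ and all unit vectors $u$,*
$$\mathbb E\big[(1-\cos\xi\cdot z)(u\cdot z)^2\big]\le\tfrac12\,\mathbb E[1-\cos\xi\cdot z].\tag{7}$$

*Proof.* Let $\alpha_1,\alpha_2,\alpha_3$ be planar unit vectors with sum zero. Let $\Gamma$ be the $\nu$-th tensor power of the hexagonal lattice they generate, and let $\mathcal S$ be the set of the $3^\nu$ products $\alpha_{k_1}\otimes\dots\otimes\alpha_{k_\nu}$. Consider any function $D(y)=1-\cos\xi\cdot y$. Its square root is even and subadditive.

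*Shortest vectors.* For $\nu=1$, write $D_k=D(\alpha_k)$. The largest eigenvalue of $\sum D_k\alpha_k\alpha_k^T$ is
$$\tfrac12\sum D_k+\tfrac12\Big(\sum D_k^2-\sum_{k<l}D_kD_l\Big)^{1/2}.$$
The numbers $\sqrt{D_k}$ satisfy the triangle inequalities, so Heron's formula gives $\sum D_k^2\le2\sum_{k<l}D_kD_l$. The eigenvalue is thus at most $\frac34\sum D_k$. Applying this to one tensor factor at a time gives
$$\sum_{y\in\mathcal S}D(y)\,yy^T\preceq(3/4)^\nu\sum_{y\in\mathcal S}D(y)\,\mathrm{Id}.\tag{8}$$

*Other vectors.* Every nonzero $y\in\Gamma\setminus\pm\mathcal S$ has $|y|^2\ge3/2$ (compare [18]). Indeed, write $y=\sum_k\alpha_k\otimes y_k$ with $y_k$ in the previous tensor power, so that $|y|^2=\frac12\sum_{k<l}|y_k-y_l|^2$. If the $y_k$ are distinct, this is at least $3/2$ by induction. Otherwise $y=\alpha_k\otimes y'$, and induction applies to $y'$.

The Gram matrix of the basis $\{\alpha_1,\alpha_2\}^{\otimes\nu}$ has least eigenvalue $2^{-\nu}$. So the coordinates of $y$ have $\ell_1$ norm at most $2^\nu|y|$, and
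$$D(y)\le4^\nu|y|^2\sum_{\mathcal S}D.\tag{9}$$

The $\nu$-fold product of the symmetry group of the triangle preserves $\Gamma$ and acts irreducibly. The maximal sublattice from [16] is invariant under this group, so it has full rank. Hence $(4/3)^{\nu/4}\Gamma$, which has determinant $1$, satisfies the hypothesis of [17]. We obtain $\sum_\Gamma e^{-\beta|y|^2}\le3/2$ with $\beta=O(\nu^2(4/3)^{\nu/2})$. Put $r^2=\frac18(4/3)^\nu$. Then $\beta=o(r^2)$, and for large $\nu$
$$\sum_{y\in\Gamma,\ |y|^2\ge3/2}|y|^4e^{-r^2|y|^2/2}\le e^{-0.7r^2}.\tag{10}$$

By Eqs. 8–10, the lattice $r\Gamma$ satisfies Eq. 7 with $\frac12$ replaced by $\frac18+r^24^\nu e^{-0.2r^2}$. Fix $\nu$ so large that this constant is at most $\frac14$, and that on $r\Gamma$ we have $\tau=\mathbb E|z|^2\le\frac1{20}$ and $\Pr(z\ne0)\le\frac14$.

*Products.* Let $\Lambda$ be the orthogonal sum of $\lceil2/\tau\rceil$ copies of $r\Gamma$. Then $\mathbb E|z|^2\ge2$. The required sublattice exists because $\alpha_1\perp\alpha_2-\alpha_3$. The blocks $z_l$ of $z$ are independent and symmetric. Put
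$$a_l=u_l\cdot z_l,\quad\theta_l=\xi_l\cdot z_l,\quad\psi_l=\mathbb E\cos\theta_l\ge\tfrac12,\quad b_l=\mathbb E[a_l\sin\theta_l],\quad\Pi=\prod_l\psi_l .$$
The right side of Eq. 7 is $(1-\Pi)/2$. The left side equals
$$\sum_l\Big(1-\frac\Pi{\psi_l}\Big)\mathbb Ea_l^2+\sum_l\frac\Pi{\psi_l}\mathbb E[a_l^2(1-\cos\theta_l)]+\Pi\sum_{l\ne l'}\frac{b_lb_{l'}}{\psi_l\psi_{l'}} .$$
We have $\Pi\sum_l(1/\psi_l-1)\le1-\Pi$ and $b_l^2\le2\tau|u_l|^2(1-\psi_l)$. The three terms are therefore at most $\tau(1-\Pi)$, $\frac14(1-\Pi)$ and $4\tau(1-\Pi)$, the last by Cauchy–Schwarz. Their sum is at most $(1-\Pi)/2$. ∎

### 4.2 Finite Datasets

To remove the boundary, we roll the lattice into a torus.

**Theorem 4** *Let $n$ be as in Lemma 4 and let $d\ge2n$. There is $\sigma_1>0$ such that for every large integer $L$, some dataset of $N=\Theta(L^n)$ distinct points in $\mathbb R^d$ has the following properties.*

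*(i) Every EMS vector has length at most $C/L$, and every gain is at most $C/L^2$.*

*(ii) Displacing any $k$ points by at most $\sigma_1$ each lowers $E$ by at most $Ck/L$. No point is $1$-settled before or after such a displacement.*

*(iii) Under EMS moves in any order, no point becomes $1$-settled until some point has been moved at least $cL^{1/(n+2)}$ times.*

*Proof.* Choose orthonormal coordinates so that the sublattice $\Lambda'$ of Lemma 4 has basis $\ell_1e_1,\dots,\ell_ne_n$. Let $\mathcal T=\Lambda/L\Lambda'$. For $v:\mathcal T\to\mathbb R^d$, write $\delta_zv(y)=v_{y+z}-v_y$, and let $\|\cdot\|$ be the $\ell_2$ norm over $\mathcal T$.

*Flat stability.* Plancherel's identity on $\mathcal T$ and Eq. 7 give
$$\sum_{z\in\Lambda}K(z)\|z\cdot\delta_zv\|^2\le\tfrac12\sum_{z\in\Lambda}K(z)\|\delta_zv\|^2.\tag{23}$$
Suppose that $\max|v_y|\le\sigma_1$. Expand $K(z+\delta_zv)$ to second order and sum over $y$. The linear terms cancel, so
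$$\sum_{y,z}\big[K(z+\delta_zv(y))-K(z)\big]\le-\tfrac14\sum_zK(z)\|\delta_zv\|^2+C\sigma_1\sum_ze^{-|z|^2/4}\|\delta_zv\|^2 .$$
For a fixed basis of $\Lambda$ we have $\|\delta_zv\|^2\le C|z|^2\sum_b\|\delta_bv\|^2$, where $b$ runs over the basis. The right side above is therefore nonpositive for small $\sigma_1$.

*Embedding.* Put $r_k=L\ell_k/2\pi$ and $p=\sum_kr_ke_{n+k}$. Let $O_y$ rotate $e_{n+k}$ toward $e_k$ through the angle $y_k/r_k$, for each $k\le n$. The dataset is $\{O_yp:y\in\mathcal T\}$. Write displaced points as $x_y=O_y(p+v_y)$. For a representative $z$ with all $|z_k|\le\pi r_k$,
$$O_y^{-1}(x_{y+z}-x_y)=z+\delta_zv(y)+O\big((1+|z|^2)/L\big).$$
Both $x_{y+z}-x_y$ and $z+\delta_zv(y)$ have length at least $\frac2\pi|z|-2$. Passing from the left side to $z+\delta_zv(y)$ thus changes $K(x)$, $xK(x)$ and $|x|^2K(x)$ by at most $CL^{-1}e^{-c|z|^2}$. All other representatives have $|z|\ge cL$, so their terms obey the same bound.

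Hence $\rho_y$, $O_y^{-1}F_y$ and the sum defining settledness agree with their flat versions up to $O(1/L)$. At $v=0$ the flat force is zero, which proves (i). The flat value of $\mathbb E|z|^2$ is at least $2$ and changes by $O(\sigma_1)$, so no point is $1$-settled. Only pairs containing a displaced point affect the energy change. It therefore agrees with the flat change up to $Ck/L$, which proves (ii).

*Arbitrary orders.* Define
$$(\mathcal Hv)_y=-\sum_zK(z)(\mathrm{Id}-zz^T)\,\delta_zv(y),\qquad\bar\rho=\sum_{z\ne0}K(z).$$
The operator $\mathcal H$ is symmetric, and it is positive semidefinite by the Plancherel bound above. Its diagonal blocks are at most $\bar\rho\,\mathrm{Id}$. While $\max|v_y|\le L^{-1/2}$, an EMS move changes $v_y$ by a vector $s$ satisfying $\bar\rho s=-(\mathcal Hv)_y+O(1/L)$.

Follow the moves up to and including the first one after which some $|v_{y_0}|>L^{-1/2}$. If there is none, (iii) follows from (ii). Suppose that each point has been moved at most $T$ times, and let $e_y$ be the sum of $|s|^2$ over the moves of $y$. Then $|v_y|^2\le Te_y$ throughout.

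Put $a=c/T$ with $c$ small, and $\omega_y=e^{-a\operatorname{dist}(y,y_0)}$, using the flat distance on $\mathcal T$. We have
$$|(\mathcal H(\omega v))_y-\omega_y(\mathcal Hv)_y|\le Ca\,\omega_y\sum_ze^{-|z|^2/4}|v_{y+z}| .$$
So a move at $y$ changes the nonnegative quantity $\frac12\langle\omega v,\mathcal H(\omega v)\rangle$ by at most
$$\omega_y^2\Big(-\frac{\bar\rho}4|s|^2+\frac C{L^2}+Ca^2\sum_ze^{-|z|^2/4}|v_{y+z}|^2\Big).$$
This quantity starts at zero. Summing over the moves gives
$$\frac{\bar\rho}4\sum_y\omega_y^2e_y\le\frac{CTa^{-n}}{L^2}+Ca^2T^2\sum_y\omega_y^2e_y .$$
The last term is absorbed on the left. Therefore $1/L<Te_{y_0}\le CT^{n+2}/L^2$, which proves (iii). ∎

In particular, fix $\delta>0$, $\varepsilon\le1/2$ and $\sigma\le\sigma_1$. For large $L$, none of the three actions of Algorithm 1 applies to this dataset.

## 5 Conclusions

For the Gaussian kernel with fixed bandwidth, the existence of stable plateaus depends on the dimension. Up to dimension six there are none. EMS with small ripples and removal of formed clusters then needs only a bounded average number of moves per point on every dataset. In sufficiently high dimension stable plateaus exist, and no order of EMS moves leaves them with a bounded number of moves for each point.

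The dimension in Theorem 4 is very large, and the exact threshold remains open. Six is the limit of the present argument, since $d=7$ would require a constant above $3$ in Theorem 1. We have not shown that the greedy rule leaves unstable plateaus without ripples, and we have not analyzed adaptive bandwidths. Our guarantees concern the formation of clusters and do not assert that they match the modes of an underlying density.
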